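# Exact Limits of Policy Synthesis from Quadratic Lyapunov Certificates for Switched Linear Systems of Unrestricted Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what quadratic multiple Lyapunov functions can guarantee for a discrete-time switched linear system whose modes follow a unichain Markov decision process. The conditions of Wu, Cubuktepe, Djeumou, Xu and Topcu for stability with probability one charge $\ln\mu$ for each mode jump, where $\mu$ bounds the ratios of the Lyapunov functions. We replace this charge by a variational expression, which is exact when the Lyapunov matrices may be repeated any finite number of times along the diagonal. One memoryless policy guarantees the resulting growth rate for all systems with the given certificate. Conversely, for each $\delta>0$ we construct a single such system on which no policy that observes only modes and actions improves this rate by more than $\delta$. For two modes we find the optimal charge explicitly in terms of $\mu$. For Markov chains whose self-loop probabilities are bounded away from zero, the optimal charge per jump is of order $(\ln\mu)^2$ as $\mu\to1$. We also characterize the irreducible chains for which $\ln\mu$ is optimal.

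**Index Terms:** switched systems, Markov decision processes, Lyapunov exponents, lower bounds

## I. Introduction

A switched linear system can be unstable although each of its modes is stable. The usual way to exclude this is to assign a Lyapunov function $V_s$ to each mode $s$ and to compare the decay within modes with the possible growth at jumps.

Wu et al. [1] applied this approach to systems whose modes follow a Markov decision process (MDP), which they call MDP-JLSs. Suppose that $V_s$ contracts by a factor $1-\alpha_s$ in mode $s$ and that $V_s\le\mu V_t$ for all $s,t$. They proved stability with probability one under the condition

$$\sum_s p_s\ln(1-\alpha_s)+P_{\rm jump}\ln\mu<0, \tag{1}$$

and under a variant with mode-dependent $\mu$. Here $p$ is the stationary distribution under the policy and $P_{\rm jump}$ is the stationary probability of a jump. They compute quadratic functions $V_s$ and then find a policy by linear programming.

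In this paper, we ask how far (1) can be improved for quadratic functions. For (1) to be tight, the state must be badly aligned at almost every jump, so it must carry information about the recent modes. Storing random modes requires more and more dimensions, and Euclidean contractions cannot free these dimensions without losing norm. We compute the resulting tradeoff exactly. The loss does not vanish as the dimension grows.

For example, take two modes with $\alpha_s=0.01$ and $\mu=1.2$, each left with probability $q$. Condition (1) gives the threshold $q\approx0.055$. The optimal threshold over all dimensions is $q\approx0.382$.

**Related work.** Condition (1) is a stochastic form of the average dwell-time condition [2]. The continuous-time slow-switching results in [3]–[5] also charge a worst-case factor at every jump. Chatterjee and Liberzon [3] suggest that the transition graph and probabilities might yield improvements. The tests in [6]–[9] use the mode matrices of a given system. Our question concerns all systems that share a certificate.

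The closest formula to ours is the bound of Sutter, Fawzi and Renner [10], which maximizes an expected logarithm of a trace over density matrices. The endpoint $\theta=0$ of expression (6) below has this form. For the worst pair of Lyapunov matrices, that endpoint gives only $P_{\rm jump}\ln\mu$.

We borrow several tools. The upper bound uses Lieb's concavity theorem [11] and Schatten norms of completely positive maps, whose behavior under tensor products is studied in [12]. The construction uses the method of types [13], together with storage registers controlled by a clock, a device from quantum catalysis [14], [15]. The explicit bounds use a Kantorovich-type inequality of the kind in [16], which we prove in the form needed.

**Contributions.**

- We give a sufficient condition for stability with probability one that contains the conditions of [1, Theorems 4 and 5] for quadratic Lyapunov functions (Theorem 1).
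- For unichain MDPs, we prove a matching lower bound when the Lyapunov matrices may be repeated along the diagonal. It is approached by a single system, simultaneously for all policies that depend on the history of modes and actions, including policies designed for that system (Theorems 2 and 3).
- When only $\alpha_s$ and $\mu$ are prescribed, we find the optimal replacement for $P_{\rm jump}\ln\mu$ for two modes, and its order for chains with self-loop probabilities bounded away from zero. We also determine the irreducible chains for which no improvement is possible (Theorems 4–6 and Corollary 1).

Sections II and III give the definitions and problems. Section IV proves the stability condition, and Section V proves its optimality. Section VI derives conditions in terms of $\alpha_s$ and $\mu$. Section VII gives examples, and Section VIII concludes.

## II. Preliminaries

*Notations:* Matrices are real, $A'$ is the transpose, and $\preceq$ is the semidefinite order. We write $\|A\|$ for the spectral norm and $\|A\|_{\rm HS}^2=\operatorname{tr}A'A$. A contraction is a matrix with $\|A\|\le1$. A density matrix is a positive semidefinite matrix of trace one. Its entropy $H$ is the Shannon entropy of its eigenvalues, with natural logarithms. Terms of weight zero are omitted from sums.

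### A. Switched Linear Systems with Markov Decision Process Switching

An MDP-JLS has modes $S=\{1,\dots,N\}$, finitely many actions, transition probabilities $T(s,\sigma,t)$, and dynamics

$$x(k)=A_{s_k}x(k-1),\qquad k\ge1 .$$

A *policy* chooses the action $\sigma_k$, possibly at random, from the modes $s_1,\dots,s_k$ and the earlier actions. As in [1], it does not observe $x$. A *memoryless* policy uses only $s_k$, by a time-invariant rule, and induces a discrete-time Markov chain (DTMC). We assume that the MDP is *unichain*: every such DTMC has a single recurrent class. Aperiodicity is not needed.

The system is *stable with probability one* if $x(k)\to0$ almost surely for every $x(0)$. Put

$$\lambda_k=\tfrac1k\ln\|A_{s_k}\cdots A_{s_1}\|^2 .$$

The system is stable if $\limsup\lambda_k<0$ almost surely. It is not stable if $\liminf\lambda_k>0$ almost surely.

**Definition 1.** A *flow* is a probability distribution $F$ on $S\times S$ with equal marginals $p_s=\sum_tF_{st}=\sum_tF_{ts}$. We put $q_s=1-F_{ss}/p_s$ and $P_{\rm jump}=\sum_sp_sq_s$.

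The stationary flow of a DTMC with transition matrix $P$ is $F_{st}=p_sP_{st}$. For a distribution $f$ on the available mode-action pairs, let $(Tf)_{st}=\sum_\sigma f(s,\sigma)T(s,\sigma,t)$. Let $\mathcal F$ be the polytope of flows of the form $Tf$. Each $F=Tf\in\mathcal F$ is the stationary flow of the memoryless policy

$$\pi(s,\sigma)=f(s,\sigma)/p_s, \tag{2}$$

defined arbitrarily where $p_s=0$. This is the change of variables used in [1].

### B. Quadratic Certificates

**Definition 2.** A *certificate* consists of numbers $\alpha_s<1$ and positive definite matrices $M_s\in\mathbb R^{n\times n}$. A system is *admissible* for it if, for some $m\ge1$, its state space is $\mathbb R^n\otimes\mathbb R^m$ and

$$A_s'(M_s\otimes I_m)A_s\preceq(1-\alpha_s)(M_s\otimes I_m),\qquad s\in S .$$

Throughout, $\mu>1$ is a number such that

$$M_s\preceq\mu M_t\qquad\text{for all }s,t. \tag{3}$$

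Repeating the matrices $m$ times changes neither the decay rates nor any ratio between the Lyapunov functions. The conditions of [1] therefore do not distinguish between admissible systems.

Suppressing the factors $I_m$, define

$$G_{st}=M_t^{1/2}M_s^{-1/2},\qquad C_s=(1-\alpha_s)^{-1/2}M_s^{1/2}A_sM_s^{-1/2}.$$

The squared singular values of $G_{st}$ lie in $[1/\mu,\mu]$. Admissible systems correspond exactly to families of contractions $C_s$. For any auxiliary mode $s_0$, let

$$\Phi_k=C_{s_k}G_{s_{k-1}s_k}\cdots C_{s_1}G_{s_0s_1}.$$

The changes of coordinates telescope, so

$$k\lambda_k=\sum_{j=1}^k\ln(1-\alpha_{s_j})+\ln\|\Phi_k\|^2+O(1). \tag{4}$$

### C. Matrix Inequalities

We use Hölder's inequality for Schatten norms and Lieb's theorem [11]. The latter states that, for $0<\theta<1$ and any square matrix $G$, the function $(X,Y)\mapsto\operatorname{tr}(Y^\theta GX^{1-\theta}G')$ is jointly concave on pairs of positive semidefinite matrices.

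## III. Problem Formulation

**Problem 1 (Synthesis from a certificate).** Given a unichain MDP and a certificate, find the smallest growth rate that can be guaranteed for all admissible systems, and a policy that guarantees it.

**Problem 2 (Optimal cost of jumps).** Given $\mu>1$ and a DTMC with a single recurrent class and stationary flow $F$, find the smallest number $\Gamma^*(F,\mu)$ such that

$$\limsup_k\lambda_k\le\sum_sp_s\ln(1-\alpha_s)+\Gamma^*(F,\mu)\quad\text{almost surely}$$

for every system, of any finite dimension, with a certificate satisfying (3).

The argument of [1] gives $\Gamma^*(F,\mu)\le P_{\rm jump}\ln\mu$.

## IV. Stability with Probability One

This section proves the upper bound for Problem 1. For $0<\theta<1$ and families $X=(X_s)$, $Y=(Y_s)$ of $n\times n$ density matrices, let

$$\tau_{st}=\operatorname{tr}\big(Y_t^\theta G_{st}X_s^{1-\theta}G_{st}'\big). \tag{5}$$

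Define

$$\Gamma_\theta(F)=\max_{X,Y}\sum_{s,t}F_{st}\ln\tau_{st},\qquad \Gamma(F)=\inf_{0<\theta<1}\Gamma_\theta(F), \tag{6}$$

$$\Psi(F)=\sum_sp_s\ln(1-\alpha_s)+\Gamma(F).$$

The maximum exists by compactness, and the objective is concave by Lieb's theorem.

**Lemma 1.**

(a) $-\ln\mu\le\Gamma_\theta(F)\le\sum_{s\ne t}F_{st}\ln\|G_{st}\|^2\le P_{\rm jump}\ln\mu$.

(b) $\Gamma$ is continuous on the set of flows.

(c) Replacing every $M_s$ by $M_s\otimes I_m$ does not change $\Gamma_\theta$.

*Proof.* (a) Hölder's inequality gives $\tau_{st}\le\|G_{st}\|^2$, and $G_{ss}=I$. The choice $X_s=Y_s=I/n$ gives $\tau_{st}\ge1/\mu$.

(b) Take a maximizer for $F$ and mix each of its matrices with $I/n$, giving $I/n$ weight $\eta\in(0,1)$. By concavity, the new traces lie between $(1-\eta)\tau_{st}+\eta/\mu$ and $\mu$. Hence, for every flow $\tilde F$,

$$\Gamma_\theta(\tilde F)\ge\Gamma_\theta(F)+\ln(1-\eta)-\|F-\tilde F\|_1\ln(\mu/\eta),$$

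where $\|\cdot\|_1$ is the sum of the absolute entries. Take the infimum over $\theta$, and use the same bound with $F$ and $\tilde F$ exchanged.

(c) Conjugating all $X_s,Y_s$ by $I\otimes O$, with $O$ orthogonal, preserves the traces. Averaging over $O$ gives matrices $\bar X_s\otimes I_m/m$ and $\bar Y_s\otimes I_m/m$, and by Lieb's theorem decreases no trace. The traces of matrices of this form equal those of $\bar X,\bar Y$. ∎

The number $\|G_{st}\|^2$ is the least $c$ with $M_t\preceq cM_s$. By (a), the next theorem therefore contains both the mode-independent and the mode-dependent condition of [1] for quadratic functions.

**Theorem 1.** *Let the modes follow a DTMC with a single recurrent class and stationary flow $F$. Every admissible system satisfies $\limsup\lambda_k\le\Psi(F)$ almost surely. In particular, it is stable with probability one if $\Psi(F)<0$.*

*Proof.* By Lemma 1(c), we may take $m=1$. The chain reaches its recurrent class in finite time, and each recurrent mode has positive stationary probability. We may thus restrict to that class and assume that $s_0,s_1,\dots$ is stationary.

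Fix $\theta$ and a maximizer $(X,Y)$ in (6). Its traces $\tau_{st}$ are positive whenever $F_{st}>0$. Consider the larger convex set of positive semidefinite families with

$$\sum_sp_s\operatorname{tr}\tilde X_s=\sum_sp_s\operatorname{tr}\tilde Y_s=1 .$$

By homogeneity and Jensen's inequality, the objective on this set is at most

$$\Gamma_\theta(F)+(1-\theta)\sum_sp_s\ln\operatorname{tr}\tilde X_s+\theta\sum_sp_s\ln\operatorname{tr}\tilde Y_s\le\Gamma_\theta(F).$$

Let $\tilde\tau_{st}$ be the traces of such a family. Lieb's theorem along the segment from $(X,Y)$ to $(\tilde X,\tilde Y)$ gives

$$\sum_{s,t}F_{st}\ln(1-\eta+\eta\tilde\tau_{st}/\tau_{st})\le0,\qquad 0\le\eta<1.$$

Differentiating at $\eta=0$ yields $\sum F_{st}\tilde\tau_{st}/\tau_{st}\le1$.

For a positive semidefinite family $Z$, write $|Z|_r=(\sum_sp_s\operatorname{tr}Z_s^r)^{1/r}$, and set $r=1/(1-\theta)$. By homogeneity, the last inequality says that

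$$\sum_{s,t}\frac{F_{st}}{\tau_{st}}\operatorname{tr}(W_tG_{st}Z_sG_{st}')\le|Z|_r\,|W|_{1/\theta} \tag{7}$$

for all positive semidefinite families $Z,W$. Define

$$(\mathcal LZ)_t=\sum_s\frac{F_{st}}{p_t\tau_{st}}G_{st}Z_sG_{st}' .$$

Taking $W_t=(\mathcal LZ)_t^{r-1}$ in (7) gives $|\mathcal LZ|_r\le|Z|_r$.

Now consider the weighted second moments

$$Z_t(k)=E\Big[\Phi_k\Phi_k'\prod_{j=1}^k\tau_{s_{j-1}s_j}^{-1}\;\Big|\;s_k=t\Big].$$

The Markov property gives $Z_t(k+1)=C_t(\mathcal LZ(k))_tC_t'$. Contractions do not increase Schatten norms, so $|Z(k)|_r\le|Z(0)|_r=n^{1-\theta}$. By Hölder's inequality,

$$E\Big[\|\Phi_k\|_{\rm HS}^2\prod_{j=1}^k\tau_{s_{j-1}s_j}^{-1}\Big]=|Z(k)|_1\le n .$$

By Markov's inequality and the Borel–Cantelli lemma, the random variable in brackets is almost surely at most $k^2$ for all large $k$. The ergodic theorem now gives $\limsup k^{-1}\ln\|\Phi_k\|^2\le\Gamma_\theta(F)$. Apply this to a sequence of values of $\theta$ that approaches the infimum in (6), and use (4). ∎

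## V. Optimal Policy Synthesis and a Matching Lower Bound

This section solves Problem 1. We construct a system that stores the effects of $L$ consecutive transitions in separate registers and then resets those registers. The cost of the reset depends on the dimensions of the subspaces occupied before and after the block. We first balance these dimensions.

### A. Choice of the Parameter $\theta$

Consider a maximizer in (6). Let $x_s(a)$ and $y_t(b)$ be the eigenvalues of $X_s$ and $Y_t$, with orthonormal eigenvectors $\xi_{s,a}$ and $\zeta_{t,b}$. For $F_{st}>0$, put

$$g_{st}(a,b)=(\zeta_{t,b}'G_{st}\xi_{s,a})^2,\qquad Q_{st}(a,b)=\frac{x_s(a)^{1-\theta}g_{st}(a,b)\,y_t(b)^\theta}{\tau_{st}} .$$

Each $Q_{st}$ is a probability distribution. Let $H_X=\sum_sp_sH(X_s)$ and $H_Y=\sum_sp_sH(Y_s)$.

**Lemma 2.** *Every maximizer satisfies*

$$\sum_{t,b}F_{st}Q_{st}(a,b)=p_sx_s(a),\qquad\sum_{s,a}F_{st}Q_{st}(a,b)=p_ty_t(b). \tag{8}$$

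*For every flow $F$ and $\eta\in(0,1/2)$, one can choose $\theta$ and a maximizer so that*

$$\sum_{s,t,a,b}F_{st}Q_{st}(a,b)\ln\frac{g_{st}(a,b)}{Q_{st}(a,b)}-\max\{H_X,H_Y\}\ge\Gamma(F)-\eta\ln n. \tag{9}$$

*Proof.* Write the first sum in (8) as $p_s\hat x_s(a)$, and replace the eigenvalues $x_s$ by $\hat x_s$. By Jensen's inequality under each $Q_{st}$, the objective increases by at least

$$(1-\theta)\sum_sp_s\sum_a\hat x_s(a)\ln\frac{\hat x_s(a)}{x_s(a)} .$$

This is positive unless $\hat x_s=x_s$ whenever $p_s>0$. The first identity follows, and the second is proved in the same way.

Put $\Delta=H_X-H_Y$, so $|\Delta|\le\ln n$. By (8), the sum in (9) equals $\Gamma_\theta(F)+(1-\theta)H_X+\theta H_Y$. The left side of (9) is therefore

$$\Gamma_\theta(F)-\max\{\theta\Delta,\,-(1-\theta)\Delta\}.$$

Let $\Theta_+$ and $\Theta_-$ be the sets of $\theta\in[\eta,1-\eta]$ that have a maximizer with $\Delta\ge0$ and $\Delta\le0$, respectively. They cover the interval. They are closed, because $\Delta$ and $\prod\tau_{st}^{F_{st}}$ are continuous in $(\theta,X,Y)$ on a compact set.

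If $\eta\in\Theta_+$ or $1-\eta\in\Theta_-$, that endpoint gives (9). Otherwise both sets are nonempty, so they have a common point. The maximizers at that point form a convex set, which must then contain one with $\Delta=0$. ∎

### B. Growth over One Block

Fix $L\ge2$. Let $\mathcal H$ be the tensor product of $NL+1$ copies of $\mathbb R^n$. We call the first copy the *active register*, and the matrices $G_{st}$ act on it. The other copies are *slots* $(s,i)$, with $s\in S$ and $1\le i\le L$. Let $\Pi_{s,i}$ be the orthogonal map that exchanges the active register with slot $(s,i)$.

For a word $\omega=(s_0,\dots,s_L)$, let $i_j$ be the number of occurrences of $s_j$ in $s_1,\dots,s_j$. Define

$$B(\omega)=\Pi_{s_L,i_L}G_{s_{L-1}s_L}\cdots\Pi_{s_1,i_1}G_{s_0s_1}.$$

The *type* $F^\omega$ is the empirical distribution of the $L$ pairs $(s_1,s_2),\dots,(s_{L-1},s_L),(s_L,s_1)$. It is a flow.

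**Lemma 3.** *For every $L\ge2$ and $\eta\in(0,1/2)$, there are integers $d,m_0$ and isometries $U,V:\mathbb R^d\to\mathcal H\otimes\mathbb R^{m_0}$ such that $D(\omega)=V'(B(\omega)\otimes I)U$ satisfies*

$$\ln\frac{\|D(\omega)\|_{\rm HS}^2}{d}\ge L\big(\Gamma(F^\omega)-\eta\ln n\big)-O(\ln L) \tag{10}$$

*for every word $\omega$. The implied constant depends only on $n,N,\mu$.*

*Proof.* First fix a type $F$ and apply Lemma 2. For $F_{st}>0$, put

$$k_{st}(a,b)=\lfloor(LF_{st}-1)Q_{st}(a,b)\rfloor,\qquad k_{st}=\sum_{a,b}k_{st}(a,b).$$

Then $0\le LF_{st}Q_{st}(a,b)-k_{st}(a,b)<2$. A word of type $F$ uses exactly the first $Lp_s$ slots of each mode $s$.

Let $\mathcal E_{\rm in}\subseteq\mathcal H$ be spanned by the product vectors with the following properties:

- The active register holds a standard basis vector, and each unused slot holds $e_1$.
- Each used slot of mode $s$ holds one of the vectors $\xi_{s,a}$.
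- For all $s,a$, at least $\sum_{t,b}k_{st}(a,b)$ of these slots hold $\xi_{s,a}$.

Define $\mathcal E_{\rm out}$ likewise, using $\zeta_{t,b}$ and the lower bounds $\sum_{s,a}k_{st}(a,b)$.

By (8), in each spanning vector of $\mathcal E_{\rm in}$ the label $(s,a)$ occurs $Lp_sx_s(a)+O(1)$ times. The analogous statement holds for $\mathcal E_{\rm out}$. By Stirling's formula, the logarithm of a multinomial coefficient with a bounded number of entries and total at most $L$ equals the total times the entropy, up to $O(\ln L)$. Changing the entries by $O(1)$ changes this expression by $O(\ln L)$. Hence

$$d_F:=\max\{\dim\mathcal E_{\rm in},\dim\mathcal E_{\rm out}\}\le e^{L\max\{H_X,H_Y\}+O(\ln L)} . \tag{11}$$

Choose isometries $U_F,V_F:\mathbb R^{d_F}\to\mathcal H$ whose ranges contain $\mathcal E_{\rm in}$ and $\mathcal E_{\rm out}$, respectively.

Let $\omega$ have type $F$. On product vectors, $B(\omega)$ performs $L+1$ transfers. For $1\le j<L$, it multiplies the content of slot $(s_j,i_j)$ by $G_{s_js_{j+1}}$ and moves it to slot $(s_{j+1},i_{j+1})$. It multiplies the initial active content by $G_{s_0s_1}$ and moves it to $(s_1,1)$. It moves the content of $(s_L,i_L)$ to the active register. An entry of $B(\omega)$ between the spanning vectors above is thus a product of one matrix entry per transfer.

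At least $LF_{st}-1$ transfers go from a slot of mode $s$ to a slot of mode $t$. Designate $k_{st}$ of them. Only $O(1)$ transfers remain undesignated. For each of those, fix input and output basis vectors whose squared entry is at least $1/(n\mu)$.

Label the designated transfers from $s$ to $t$ by pairs $(a,b)$, using each pair exactly $k_{st}(a,b)$ times. Distinct labelings give distinct entries of $B(\omega)$ from $\mathcal E_{\rm in}$ to $\mathcal E_{\rm out}$. Therefore

$$\|V_F'B(\omega)U_F\|_{\rm HS}^2\ge(n\mu)^{-O(1)}\prod_{s,t}\Big(k_{st}!\prod_{a,b}\frac{g_{st}(a,b)^{k_{st}(a,b)}}{k_{st}(a,b)!}\Big).$$

Since $g_{st}\le\mu$, rounding the exponents down loses at most a constant factor. By Stirling's formula, the logarithm of the right side is at least $L$ times the sum in (9), minus $O(\ln L)$. Together with (9) and (11), this proves (10) for words of type $F$, with $U_F,V_F,d_F$ in place of $U,V,d$.

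It remains to combine the types. Their number is $\nu\le(L+1)^{N^2}$. Let $d_*$ be a common multiple of the $d_F$, and set

$$U=\bigoplus_FU_F\otimes I_{d_*/d_F},\qquad V=\bigoplus_FV_F\otimes I_{d_*/d_F},\qquad d=\nu d_* .$$

Then $\|D(\omega)\|_{\rm HS}^2/d$ is the average over $F$ of $\|V_F'B(\omega)U_F\|_{\rm HS}^2/d_F$. Keeping only $F=F^\omega$ costs $\ln\nu=O(\ln L)$. ∎

### C. Growth along Every Mode Sequence

We join the blocks by random rotations, which are then fixed. A policy that knows these rotations might steer a single vector into a contracting direction. We therefore follow an $r$-dimensional volume, with $r$ large enough to treat all words at once.

**Lemma 4.** *Let $D\ne0$ have $d$ columns, and let $W$ be a uniformly random $dr\times r$ matrix with orthonormal columns. Then*

$$E\det\big(W'(D'D\otimes I_r)W\big)^{-1/8}\le\big(44d/\|D\|_{\rm HS}^2\big)^{r/8}.$$

*Proof.* By scaling and rotation invariance, assume that $D'D$ is diagonal with entries $c_i$ summing to one. The matrix in the determinant is $\sum_ic_iW_i'W_i$, where the $r\times r$ blocks $W_i$ of $W$ are identically distributed. The function $\det^{-1/8}$ is convex on positive definite matrices, so the expectation is at most $E\det(W_1'W_1)^{-1/8}$.

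Write $W=\Xi(\Xi'\Xi)^{-1/2}$ with $\Xi$ standard Gaussian. Then

$$\det(W_1'W_1)=\det(\Xi_1'\Xi_1)/\det(\Xi'\Xi).$$

Hadamard's inequality gives $E\det(\Xi'\Xi)\le(dr)^r$. By Gram–Schmidt, $\det(\Xi_1'\Xi_1)$ is a product of independent variables $\chi_1^2,\dots,\chi_r^2$. Convexity gives $E(\chi_j^2/j)^{-1/4}\le E(\chi_1^2)^{-1/4}<2$. The Cauchy–Schwarz and Jensen inequalities now yield

$$E\det(W_1'W_1)^{-1/8}\le(dr)^{r/8}\big(2^r(r!)^{-1/4}\big)^{1/2}\le(16ed)^{r/8}.$$

Finally, $16e<44$. ∎

**Theorem 2.** *Fix a certificate and $\delta>0$. For every sufficiently large $L$, there are an integer $K$ and an admissible system with the following property. For every mode sequence and every positive multiple $k$ of $KL$,*

$$\ln\|\Phi_k\|^2\ge L\sum_{j=1}^{k/L}\Gamma(F^{\omega_j})-\delta k,\qquad\omega_j=(s_{(j-1)L},\dots,s_{jL}). \tag{12}$$

*Proof.* Take $U,V,D$ from Lemma 3. The parameters $\eta$ and $K$ are chosen at the end. Put $r=8(KL+1)$, let a hat denote tensoring with $I_r$, and let $J=e_1\otimes I_r\in\mathbb R^{dr\times r}$.

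*Choice of the rotations.* Let $O_0,\dots,O_K$ be independent uniformly random orthogonal matrices of size $dr$. For $w=(s_0,\dots,s_{KL})$, define

$$Z(w)=J'O_K\hat D(\omega_K)O_{K-1}\cdots O_1\hat D(\omega_1)O_0J,$$

$$b(w)=\frac1{44d}\prod_{j=1}^K\frac{\|D(\omega_j)\|_{\rm HS}^2}{44d}.$$

Suppose that a partial product has the form $WR$, where $W$ has orthonormal columns and $R$ is $r\times r$. Multiplication by $\hat DO$ multiplies its Gram determinant by $\det((OW)'\hat D'\hat D(OW))$. Conditionally on the earlier rotations, $OW$ is uniform. Applying Lemma 4 successively, the last time with $D=e_1'$, gives

$$E\big[(\det Z(w)^2/b(w)^r)^{-1/8}\big]\le1 .$$

Sum this over the $N^{KL+1}$ words. For some realization of the rotations, the sum, and hence each term, is at most $N^{KL+1}$. Fix that realization. By the choice of $r$,

$$|\det Z(w)|^{2/r}\ge b(w)/N\qquad\text{for all }w. \tag{13}$$

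*Definition of the modes.* On $\mathcal H\otimes\mathbb R^{m_0}\otimes\mathbb R^r$, define the contractions

$$R_j=\hat UO_j\hat V'\quad(1\le j<K),\qquad R_K=\hat UO_0JJ'O_K\hat V'.$$

Tensor this space with a counter space that has orthonormal basis $e_{j,c}$. Here $j\in\{1,\dots,K\}$ is read modulo $K$, and $c\in\mathbb Z_{\ge0}^N$ satisfies $|c|:=\sum_sc_s\le L-1$. Set

$$C_s(\psi\otimes e_{j,c})=\begin{cases}(\Pi_{s,c_s+1}\psi)\otimes e_{j,c+e_s},&|c|<L-1,\\ L^{-N/2}(R_j\Pi_{s,c_s+1}\psi)\otimes e_{j+1,0},&|c|=L-1.\end{cases}$$

The first branch is an isometry into the counter states with $c\ne0$. The second combines at most $L^N$ orthogonal inputs into each counter state $e_{j+1,0}$, so it is a contraction by Cauchy–Schwarz. The two branches have orthogonal domains and orthogonal ranges. Thus $\|C_s\|\le1$. With the active register as the factor $\mathbb R^n$, this defines an admissible system.

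*Growth.* Consider the isometry $\iota v=(\hat UO_0Jv)\otimes e_{1,0}$ on $\mathbb R^r$. Following the counter for $KL$ steps gives

$$\Phi_{KL}\,\iota=L^{-NK/2}\,\iota Z(w).$$

The range of $\iota$ is therefore invariant under every period of $KL$ steps. Determinants multiply, and an $r\times r$ matrix $Z$ has norm at least $|\det Z|^{1/r}$. By (10) and (13),

$$\ln\|\Phi_k\|^2\ge L\sum_{j=1}^{k/L}\Gamma(F^{\omega_j})-k\Big(\eta\ln n+O\Big(\frac{\ln L}{L}\Big)+\frac{\ln(44dN)}{KL}\Big).$$

Choose $\eta$ small and $L$ large. Since $d$ does not depend on $K$, a large $K$ then gives (12). ∎

### D. Policy Synthesis

**Theorem 3.** *Given a unichain MDP and a certificate, let $\Lambda=\min_{F\in\mathcal F}\Psi(F)$.*

*(a) There is a memoryless policy under which every admissible system satisfies $\limsup\lambda_k\le\Lambda$ almost surely.*

*(b) For every $\delta>0$, there is an admissible system such that $\liminf\lambda_k\ge\Lambda-\delta$ almost surely under every policy and from every initial mode.*

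*Hence, if $\Lambda<0$, one memoryless policy stabilizes all admissible systems with probability one. If $\Lambda>0$, some admissible system is stabilized by no policy.*

*Proof.* The minimum exists by Lemma 1(b). Part (a) follows from (2) and Theorem 1.

For (b), consider pairs $(F,f)$ consisting of a flow and a mode-action distribution. Those with $\Psi(F)\le\Lambda-\delta/3$ form a compact set on which $F\ne Tf$. Since $\Psi$ is bounded, there is $c>0$ such that

$$\Psi(F)\ge\Lambda-\delta/3-c\|F-Tf\|_1\qquad\text{for all }(F,f). \tag{14}$$

Let $f_j$ be the empirical distribution of the pairs $(s_l,\sigma_l)$ with $(j-1)L<l\le jL$. Under any policy, and for fixed $s,t$, the variables

$$\mathbf 1[s_l=s,\ s_{l+1}=t]-\mathbf 1[s_l=s]\,T(s,\sigma_l,t)$$

are martingale differences bounded by one. Their average over a block has conditional second moment at most $1/L$. The type $F^{\omega_j}$ counts the same transitions, except for the last one. Conditionally on the history through $s_{(j-1)L}$, the expectation of $\|F^{\omega_j}-Tf_j\|_1$ is thus at most $N^2/\sqrt L+2/L$.

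Choose $L$ so large that $c$ times this bound is at most $\delta/3$ and Theorem 2 applies with $\delta/3$. This choice does not depend on the policy. By (14), each $\Psi(F^{\omega_j})$ has conditional expectation at least $\Lambda-2\delta/3$. The strong law for bounded martingale differences gives

$$\liminf_{i\to\infty}\frac1i\sum_{j=1}^i\Psi(F^{\omega_j})\ge\Lambda-2\delta/3\quad\text{almost surely}.$$

The marginal of $F^{\omega_j}$ is exactly the frequency vector of the modes in block $j$. For the system of Theorem 2, (4) and (12) therefore prove (b) along multiples of $KL$. The remaining times follow from $\|\Phi_{k+1}\|^2\le\mu\|\Phi_k\|^2$, by comparison with the next multiple. ∎

For fixed $\theta$, the function $\Gamma_\theta$ is a supremum of linear functions of $F$. Minimizing $\sum_sp_s\ln(1-\alpha_s)+\Gamma_\theta(F)$ over $\mathcal F$ is thus a convex program, and $\Lambda$ is the infimum of its value over the scalar $\theta$.

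## VI. Stability Conditions in Terms of $\alpha$ and $\mu$

This section addresses Problem 2. Theorem 3, applied to an MDP with one action, shows that

$$\Gamma^*(F,\mu)=\sup\{\Gamma(F):\ n\ge1,\ (M_s)\text{ satisfies (3)}\}. \tag{15}$$

Write $\varepsilon=\ln\mu$ and $\ell(z)=\ln\cosh z$, and define

$$\varphi(q,\varepsilon)=\sup_{h\ge0}\big[q\,\ell(\varepsilon+h)-\ell(h)\big].$$

For $0\le q<1$,

$$q\,\ell(\varepsilon)\le\varphi(q,\varepsilon)\le\frac q{1-q}\,\ell(\varepsilon). \tag{16}$$

The first inequality is the choice $h=0$. For the second, note that $\ell(cz)\le c^2\ell(z)$ for $c\ge1$ and $z\ge0$, because $\tanh(cz)\le c\tanh z$. For $q>0$, convexity then gives

$$\ell(\varepsilon+h)\le(1-q)\,\ell\Big(\frac\varepsilon{1-q}\Big)+q\,\ell\Big(\frac hq\Big)\le\frac{\ell(\varepsilon)}{1-q}+\frac{\ell(h)}q .$$

### A. Explicit Conditions

We bound $\Gamma$ by $\Gamma_{1/2}$. By continuity, it suffices to consider positive definite $X_s,Y_s$. Then $0<\tau_{ss}\le1$, and we write $\tau_{ss}=1/\cosh h_s$ with $h_s\ge0$.

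**Lemma 5.** *Let $\theta=1/2$. Let $M_0$ be positive definite, and suppose that $M_0^{-1/2}M_sM_0^{-1/2}$ has condition number at most $e^{\varepsilon_s}$. There are positive numbers $u_s,v_s$ such that*

$$\tau_{st}\le u_sv_t,\qquad u_sv_s\le\frac{\cosh(\varepsilon_s+h_s)}{\cosh h_s}. \tag{17}$$

*Moreover, under (3), for all $s\ne t$ and $\gamma\in[0,1]$,*

$$\tau_{st}\tau_{ts}\le\frac{\cosh(2\gamma\varepsilon+h_s)\cosh(2(1-\gamma)\varepsilon+h_t)}{\cosh h_s\cosh h_t}. \tag{18}$$

*Proof.* Put $E_s=M_0^{-1/2}M_s^{1/2}$, so $G_{st}=E_t'(E_s')^{-1}$. The first inequality in (17) is Cauchy–Schwarz, with

$$u_s=\|(E_s')^{-1}X_s^{1/2}E_s^{-1}\|_{\rm HS},\qquad v_s=\|E_sY_s^{1/2}E_s'\|_{\rm HS}.$$

Regard $X_s^{1/2}$ and $Y_s^{1/2}$ as unit vectors $a,b\in\mathbb R^{n^2}$, so $a'b=1/\cosh h_s$. With $R=E_s'E_s\otimes E_s'E_s$, we have $u_s^2v_s^2=(a'R^{-1}a)(b'Rb)$. This product is unchanged by scaling $R$, so assume that the spectrum of $R$ lies in $[e^{-\varepsilon_s},e^{\varepsilon_s}]$. Then $R^{-1}\preceq2\cosh(\varepsilon_s)I-R$. The matrix $bb'-aa'$ has eigenvalues $\pm\tanh h_s$ and otherwise zero. Hence

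$$u_sv_s\le\tfrac12(a'R^{-1}a+b'Rb)\le\cosh\varepsilon_s+\tfrac12\operatorname{tr}R(bb'-aa')\le\cosh\varepsilon_s+\tanh h_s\sinh\varepsilon_s,$$

which is the second inequality in (17).

For (18), write $M_s=B'B$ and $M_t=B'DB$, where $D$ is diagonal with entries in $[1/\mu,\mu]$. For $M_0=B'D^\gamma B$, we may take $\varepsilon_s=2\gamma\varepsilon$ and $\varepsilon_t=2(1-\gamma)\varepsilon$. Now apply (17). ∎

**Theorem 4.** *(a) For every flow, and $\varepsilon_s$ as in Lemma 5,*

$$\Gamma(F)\le\sum_sp_s\,\varphi(q_s,\varepsilon_s). \tag{19}$$

*(b) Under (3), inequality (19) holds with all $\varepsilon_s=2\varepsilon$. It holds with all $\varepsilon_s=\varepsilon$ if the $M_s$ commute, or if $F$ is symmetric, as it is for a reversible chain.*

*Proof.* The flow entering $s$ from other modes and the flow leaving $s$ both equal $p_sq_s$. By (17),

$$\sum_{s,t}F_{st}\ln\tau_{st}\le\sum_sp_s\big[q_s\ln(u_sv_s)-(1-q_s)\ell(h_s)\big]\le\sum_sp_s\big[q_s\ell(\varepsilon_s+h_s)-\ell(h_s)\big].$$

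This proves (a). For (b), the choice $M_0=M_1$ gives $\varepsilon_s=2\varepsilon$. For commuting matrices, take their entrywise minimum in a common eigenbasis. For symmetric $F$, pair the terms $(s,t)$ and $(t,s)$ and use (18) with $\gamma=1/2$. This gives the last sum above with $\varepsilon_s=\varepsilon$. ∎

By (16) and Theorem 4(a), the stability constraint in the linear programs of [1] may be replaced, when all $F_{ss}>0$, by

$$\sum_s\Big[p_s\ln(1-\alpha_s)+\ell(\varepsilon_s)\Big(\frac{p_s^2}{F_{ss}}-p_s\Big)\Big]<0 .$$

This sufficient condition has a second-order cone representation whose size does not depend on the dimension of $x$.

**Corollary 1.** *If $q_s\le\bar q<1$ for every recurrent mode, then*

$$2P_{\rm jump}\,\ell(\varepsilon/2)\le\Gamma^*(F,\mu)\le P_{\rm jump}\min\Big\{\varepsilon,\frac{\ell(2\varepsilon)}{1-\bar q}\Big\}.$$

*Thus the optimal cost per jump is of order $\min\{\ln\mu,(\ln\mu)^2\}$, with constants that depend only on $\bar q$.*

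*Proof.* The upper bound follows from Lemma 1(a), Theorem 4(b) and (16). For the lower bound, index $n=2^N$ coordinates by the subsets of $S$. Let $M_s$ be diagonal, with entry $\mu$ on the subsets that contain $s$ and $1$ elsewhere. Take $X_s=Y_s=I/n$. For every $\theta$, we have $\tau_{ss}=1$ and $\tau_{st}=(2+\mu+\mu^{-1})/4=\cosh^2(\varepsilon/2)$ for $s\ne t$. ∎

### B. The Optimal Condition for Two Modes

**Theorem 5.** *For an irreducible DTMC with two modes,*

$$\Gamma^*(F,\mu)=\sup_{h_1,h_2\ge0}\Big[P_{\rm jump}\,\ell\Big(\varepsilon+\frac{h_1+h_2}2\Big)-p_1\ell(h_1)-p_2\ell(h_2)\Big]. \tag{20}$$

*The supremum in (15) is attained by $M_1=\operatorname{diag}(\mu,1)$ and $M_2=\operatorname{diag}(1,\mu)$. If $q_1=q_2=q$, then $\Gamma^*(F,\mu)=\varphi(q,\varepsilon)$.*

*Proof.* We have $F_{12}=F_{21}=P_{\rm jump}/2$. The bracket in (20) is the value of $\sum F_{st}\ln\tau_{st}$ when

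$$\tau_{ss}=\frac1{\cosh h_s},\qquad\tau_{12}\tau_{21}=\frac{\cosh^2(\varepsilon+(h_1+h_2)/2)}{\cosh h_1\cosh h_2}. \tag{21}$$

For the upper bound, take $\theta=1/2$ and assume that $h_1\ge h_2$. If $h_1-h_2\le2\varepsilon$, choose $\gamma$ so that the two arguments in the numerator of (18) agree. Then (21) holds with $\le$ in place of equality. If $h_1-h_2>2\varepsilon$, take $\gamma=0$. The same inequalities then hold with $h_1$ replaced by $h_2+2\varepsilon$.

For the lower bound, use the stated matrices. Given $h_1,h_2\ge0$, put $\rho(h)=\operatorname{diag}(e^{-h},e^h)/(2\cosh h)$ and

$$X_1=\rho(h_1),\quad Y_1=\rho(-h_1),\quad X_2=\rho(-h_2),\quad Y_2=\rho(h_2).$$

For every $\theta$, we have $\tau_{ss}=\cosh((1-2\theta)h_s)/\cosh h_s$ and

$$\tau_{12}\tau_{21}=\frac{\cosh(\varepsilon+(1-\theta)h_1+\theta h_2)\cosh(\varepsilon+\theta h_1+(1-\theta)h_2)}{\cosh h_1\cosh h_2}.$$

By convexity of $\ell$, (21) holds with $\ge$ in place of equality. This proves (20). The last assertion follows from the choice $h_1=h_2$ and Theorem 4(b). ∎

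### C. When the Original Condition Is Optimal

Form an undirected bipartite graph with two vertices $s^{\rm out},s^{\rm in}$ for each mode. Join $s^{\rm out}$ to $t^{\rm in}$ whenever $F_{st}>0$, including when $s=t$.

**Theorem 6.** *Consider an irreducible DTMC with $N\ge2$, and let $\mu>1$. Then $\Gamma^*(F,\mu)=P_{\rm jump}\ln\mu$ if and only if $s^{\rm out}$ and $s^{\rm in}$ lie in different connected components for every $s$. In particular, a single self-loop implies $\Gamma^*(F,\mu)<P_{\rm jump}\ln\mu$.*

*Proof.* Suppose that the components always differ. Use one coordinate per component. Let $X_s$ and $Y_s$ project onto the coordinates of $s^{\rm out}$ and $s^{\rm in}$, and put $M_s=I+(\mu-1)Y_s$. If $F_{st}>0$, then $s\ne t$ and $X_s=Y_t\ne Y_s$. Hence $\tau_{st}=\mu$ for every $\theta$, which gives equality.

Conversely, assume equality. Put $\mu_{st}=\mu$ for $s\ne t$ and $\mu_{ss}=1$, so that always $\tau_{st}\le\mu_{st}$. By (15), there is a sequence of certificates and density matrices along which $\tau_{st}\to\mu_{st}$ at $\theta=1/2$ whenever $F_{st}>0$. The dimension may vary along this sequence.

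Define Euclidean norms on matrices by $\|Z\|_{(s)}=\|M_s^{1/2}ZM_s^{1/2}\|_{\rm HS}$. They satisfy $\|Z\|_{(t)}\le\mu\|Z\|_{(s)}$, so convergence to zero means the same in all of them. The matrices

$$a_s=M_s^{-1/2}X_s^{1/2}M_s^{-1/2},\qquad b_s=M_s^{-1/2}Y_s^{1/2}M_s^{-1/2}$$

have norm one in $\|\cdot\|_{(s)}$, and $\langle a_s,b_t\rangle_{(t)}=\tau_{st}$. On every edge, therefore,

$$\|a_s-\mu_{st}b_t\|_{(t)}^2\le2\mu_{st}(\mu_{st}-\tau_{st})\to0 . \tag{22}$$

Suppose that a path joins $s^{\rm out}$ to $s^{\rm in}$. Applying (22) along it gives $a_s-cb_s\to0$ for a fixed $c>0$. Both matrices have norm one in $\|\cdot\|_{(s)}$, so $c=1$.

By irreducibility, there are modes $u,t\ne s$ with $F_{us}>0$ and $F_{st}>0$. From (22), $\|a_s\|_{(t)}\to\mu$ and $\|b_s\|_{(u)}\to1/\mu$. Thus $\|a_s\|_{(u)}\to1/\mu$. This contradicts $\|a_s\|_{(t)}\le\mu\|a_s\|_{(u)}$. ∎

## VII. Numerical Examples

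### A. Two-Mode Example

Let $\alpha_1=\alpha_2=\alpha$. Suppose that every action leaves the current mode with probability at least $q>0$, and that in each mode some action does so with probability exactly $q$. Condition (1) is feasible exactly when $q\ln\mu<-\ln(1-\alpha)$.

The optimal threshold $q^*$ solves $\varphi(q^*,\ln\mu)=-\ln(1-\alpha)$. For $q<q^*$, the actions with jump probability $q$ stabilize every system that has a quadratic certificate with these constants. For $q>q^*$, some such system cannot be stabilized by any policy. Indeed, for the matrices of Theorem 5, every $F\in\mathcal F$ satisfies $\Gamma(F)\ge\varphi(P_{\rm jump},\varepsilon)\ge\varphi(q,\varepsilon)$, and Theorem 3(b) applies.

To evaluate $\varphi$, note that at the maximizer $u=\tanh h$ is the positive root of $u^2\tanh\varepsilon+(1-q)u-q\tanh\varepsilon=0$. The table gives rounded values.

| $\alpha$ | $\mu$ | Threshold from (1) | Optimal threshold $q^*$ |
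|---|---|---|---|
| 0.1 | 2 | 0.152 | 0.348 |
| 0.01 | 1.2 | 0.055 | 0.382 |
| 0.001 | 1.05 | 0.021 | 0.457 |

The ratio of the thresholds is unbounded. If $-\ln(1-\alpha)=\ell(\varepsilon)$, then $q^*\ge1/2$ by (16), whereas the threshold from (1) is at most $\varepsilon/2$.

### B. Nonquadratic Example

The improvement requires more than the two Lyapunov inequalities used in [1]. On $\mathbb R^N$, put $w_{ss}=1$ and $w_{st}=\sqrt\mu$ for $t\ne s$, and let

$$V_s(x)=\Big(\sum_tw_{st}|x_t|\Big)^2,\qquad A_sx=\sqrt{1-\alpha_s}\,\Big(\sum_tw_{st}x_t\Big)e_s .$$

Then $V_s(A_sx)\le(1-\alpha_s)V_s(x)$ and $V_s\le\mu V_t$. Every jump contributes a factor $\mu$ to the squared norm, so the growth rate equals the left side of (1). The gains in Section VI are therefore due to the quadratic form of the functions, which is the form computed in [1].

## VIII. Conclusion

For unichain MDPs, we found the best growth rate that a quadratic certificate guarantees when its matrices may be repeated arbitrarily often. A memoryless policy guarantees this rate, and neither memory nor knowledge of the mode matrices improves it in the worst case. For chains with self-loop probabilities bounded away from zero, the cost of a jump is of second order in $\ln\mu$ as $\mu\to1$.

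The systems in the lower bound have large dimension, and we do not determine the optimum in a prescribed dimension. We also leave open stability in the boundary case $\Lambda=0$, an explicit value of $\Gamma^*(F,\mu)$ for general chains with three or more modes, and the case of policies that observe the continuous state.

## References

[1] B. Wu, M. Cubuktepe, F. Djeumou, Z. Xu, and U. Topcu, "Policy synthesis for switched linear systems with Markov decision process switching," arXiv:2001.00835, 2020.

[2] J. P. Hespanha and A. S. Morse, "Stability of switched systems with average dwell-time," in *Proc. 38th IEEE Conference on Decision and Control*, 1999, pp. 2655–2660.

[3] D. Chatterjee and D. Liberzon, "On stability of randomly switched nonlinear systems," arXiv:0711.3632, 2007.

[4] D. Chatterjee and D. Liberzon, "Stabilizing randomly switched systems," arXiv:0806.1293, 2008.

[5] S. D. Lawley, J. C. Mattingly, and M. C. Reed, "Sensitivity to switching rates in stochastically switched ODEs," arXiv:1310.2525, 2013.

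[6] Y. Fang, K. A. Loparo, and X. Feng, "Almost sure and δ-moment stability of jump linear systems," *International Journal of Control*, vol. 59, 1994.

[7] Y. Fang, "A new general sufficient condition for almost sure stability of jump linear systems," *IEEE Transactions on Automatic Control*, vol. 42, no. 3, pp. 378–382, 1997.

[8] V. Yu. Protasov and R. M. Jungers, "Convex optimization methods for computing the Lyapunov exponent of matrices," arXiv:1201.3218, 2012.

[9] M. Della Rossa and R. M. Jungers, "Almost sure stability of stochastic switched systems: Graph lifts-based approach," in *Proc. 61st IEEE Conference on Decision and Control*, 2022, pp. 1021–1026.

[10] D. Sutter, O. Fawzi, and R. Renner, "Bounds on Lyapunov exponents via entropy accumulation," arXiv:1905.03270, 2019.

[11] E. H. Lieb, "Convex trace functions and the Wigner–Yanase–Dyson conjecture," *Advances in Mathematics*, vol. 11, pp. 267–288, 1973.

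[12] I. Devetak, M. Junge, C. King, and M. B. Ruskai, "Multiplicativity of completely bounded p-norms implies a new additivity result," *Communications in Mathematical Physics*, vol. 266, pp. 37–63, 2006.

[13] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[14] R. Duan, Y. Feng, X. Li, and M. Ying, "Multiple-copy entanglement transformation and entanglement catalysis," *Physical Review A*, vol. 71, 042319, 2005.

[15] H. Wilming, "Entropy and reversible catalysis," *Physical Review Letters*, vol. 127, 260402, 2021.

[16] F. L. Bauer and A. S. Householder, "Some inequalities involving the euclidean condition of a matrix," *Numerische Mathematik*, vol. 2, pp. 308–311, 1960.
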